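\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[noend,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\AOI}{\A^{\mathrm{OI}}_{\rho}}
\newcommand{\ASF}{\A^{\mathrm{SF}}_{\rho}}
\newcommand{\ANA}{\A^{\mathrm{NA}}_{\sigma}}
\newcommand{\noise}{\mathsf{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\maj}{\operatorname{maj}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
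\newtheorem{definition}{Definition}[section]

\title{On the Price of Smoothness in Learning-Augmented Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-augmented algorithms with optimal consistency and robustness are often brittle, and the known remedies are designed one problem at a time. We give black-box transformations that make any algorithm for any Lipschitz online problem smooth, while adding at most $\rho$ to its consistency $c$ and its robustness $r$, and we prove matching lower bounds. For predictions that ignore the order of the requests, the best smoothness factor with $k$ request types is asymptotically $kr/\rho$. For probabilistic forecasts of the request sequence, with error measured in Wasserstein distance, it does not grow with the horizon and is determined by a local entropy of the request space. It is of order $(r-c)\log(k/\rho)/\rho^2$ for $k$ types, and $(r-c)D/\rho^3$ for requests in $[0,1]^D$. When errors cannot anticipate future requests, we determine the tradeoff between smoothness and robustness exactly.
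\end{abstract}

\section{Introduction}

An online algorithm has to act before seeing its whole input, and competitive analysis judges it on the least favorable one. Learning-augmented algorithms \citep{lykouris,purohit} also receive a prediction of unknown quality. They are evaluated on three counts:
\begin{itemize}
\item Consistency: the guarantee obtained when the prediction is correct.
\item Robustness: the guarantee that holds whatever the input is.
\item Smoothness: the rate at which the first guarantee is lost as the error grows.
\end{itemize}

\paragraph{Brittleness and its price.}
Optimizing only the first two criteria can produce \emph{brittle} algorithms, for which a negligible error cancels the benefit of the prediction \citep{elenter}. \citet{tradeoffs} modified Pareto-optimal algorithms for line search, one-max search and ski-rental so that conceding $O(\rho)$ on the other criteria buys a smoothness factor of $O(1/\rho)$. These results concern particular algorithms with a scalar prediction, and they raise two general questions. Can brittleness be removed from \emph{every} algorithm at a small price? If so, is $1/\rho$ the right exchange rate? We answer both in the following setting.

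\paragraph{Lipschitz problems.}
Requests belong to a finite metric space $(\X,d)$ of diameter $1$. We speak of \emph{$k$ types} when $|\X|=k$ and all nonzero distances equal $1$. An input $x$ has at most $n$ requests. Decisions incur a non-negative \emph{loss}, and $\A(x)$ denotes the expected loss of an algorithm $\A$ on $x$. We will run $\A$ on an \emph{edited} input $z$. When $x_t$ arrives, we either pass some request $z_t$ to $\A$, at a cost $d(x_t,z_t)/n$, or hide $x_t$, at a cost $1/n$. At the end, fictitious requests may be appended to $z$, at a cost $1/n$ each.

\begin{definition}[Lipschitz problem]
A problem is Lipschitz if the decisions taken on the passed requests can be converted online into decisions for $x$ whose loss is at most the loss incurred on $z$ plus the cost of the edit, whatever is appended and decided afterwards.
\end{definition}

Section \ref{sec:OI} only hides and appends, and Sections \ref{sec:SF} and \ref{sec:NA} only substitute. In each section, the definition refers to the edits used there. With the regret $|\ALG-\OPT|/n$ as the loss, scaled by a constant, it covers the following problems.
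\begin{itemize}
\item Minimization problems in which any request can be served separately at a bounded cost, such as ski-rental, bin packing, and set cover or facility location with bounded costs.
\item Packing problems with bounded values, such as matching and knapsack. A request that was not passed is rejected.
\item Under substitutions, all problems in which the cost of fixed decisions is Lipschitz in each request, such as load balancing and metric matching.
\end{itemize}
The loss $(\ALG-C\cdot\OPT)/n$ is also covered, after shifting and scaling, and our robustness bounds hold for all Lipschitz losses at once. Competitive ratios are therefore preserved up to an additive term $O(\rho n)$, which is a factor $1+O(\rho)$ when $\OPT=\Omega(n)$.

\paragraph{Predictions and errors.}
To treat worst-case and average-case guarantees together, we identify a prediction with the set $\Y$ of input distributions that agree with it. For instance, predicting the value of a statistic gives the distributions supported on the inputs with that value. Consistency, robustness, and the error when the input has law $\nu$ are
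\[
c=\sup_{\mu\in\Y}\E_{y\sim\mu}[\A(y)]\;,\qquad r=\max_x \A(x)\;,\qquad \eta(\nu)=\inf \E[\dist(x,y)]\;.
\]
The infimum is over all $\mu\in\Y$ and all couplings of $x\sim\nu$ with $y\sim\mu$, and each section specifies its distance between inputs. We write $\eta(x)$ when the input is deterministic.

\begin{definition}[Smoothing]
An algorithm $\B$ is a $\rho$-smoothing of $\A$ with factor $\sigma$ if its robustness is at most $r+\rho$ and
\[
\forall \nu:\qquad \E_{x\sim\nu}[\B(x)]\le c+\rho+\sigma\,\eta(\nu)\;.
\]
\end{definition}

\subsection{Contributions}

We determine the smallest factor $\sigma$ that can be guaranteed for all Lipschitz problems and all algorithms. The upper bounds use $\A$ as a black box. The lower bounds hold for arbitrary randomized algorithms.

We first consider \emph{order-invariant predictions}, which include any statistic of the multiset of requests and any distribution for such a statistic. With $k$ types, it is enough to hide a random number of the first requests of each type. This gives $\sigma=1+kr/\rho$, and the leading constant is optimal (Theorems \ref{thm:OI-lower} and \ref{thm:OI-upper}). The transformation does not depend on the prediction, so it preserves consistency, robustness and average performance together. The rate $1/\rho$ observed by \citet{tradeoffs} is thus a general law for these predictions.

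Our main result concerns \emph{sequential forecasts}, which describe the law of each request given the previous ones. Here the rate $1/\rho$ fails. For every request space, the optimal factor is of order
\[
(r-c)\,\frac{\kappa(\delta)}{\delta^2}\qquad\text{with }\delta=\Theta(\rho)\;,
\]
where $\kappa$ is the local entropy defined in \eqref{eq:kappa} (Theorems \ref{thm:SF-lower} and \ref{thm:SF-upper}). This is $\Theta((r-c)\log(k/\rho)/\rho^2)$ for $k$ types and $\Theta((r-c)D/\rho^3)$ in dimension $D$. The factor does not depend on $n$, and the true input law is arbitrary. In particular, the smoothed algorithm tolerates the corruption of a constant fraction of the requests by an adversary who has seen the whole sequence. The forecast must have short memory, and some condition of this kind is needed: a stationary Markov forecast can always be smoothed if and only if it is irreducible and aperiodic.

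Lastly, we show that this higher price is caused by errors that anticipate future requests. Without anticipation, and in particular for a point prediction of the whole sequence, a factor $\sigma>1$ costs nothing in consistency and multiplies the robustness by $\sigma\ln\frac{\sigma}{\sigma-1}$. This constant is optimal for every $\sigma$ (Theorem \ref{thm:NA}).

The lower bounds establish optimality over the class of Lipschitz problems, and a particular problem may allow more. Except in Proposition \ref{prop:knapsack}, they use problems built for the purpose. Our setting does not include line search, or one-max search with a predicted maximum.

\subsection{Related work}

\paragraph{Overcoming brittleness.}
\citet{elenter} showed that Pareto-optimality forces brittleness in one-way trading. Tight three-way tradeoffs have since been obtained for individual problems, including deterministic one-max search \citep{onemax} and auctions with price predictions \citep{auctions}. \citet{tolerant} use a simulation to make a non-clairvoyant scheduler tolerate small coordinatewise errors. \citet{guidance} give a general way to add predictions to a prediction-free algorithm, whereas we start from an algorithm that already uses them and preserve its guarantees. We are not aware of earlier tight bounds on the price of smoothness for a general class of problems.

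\paragraph{Distributional predictions.}
Guarantees in terms of the earth mover's distance are known for contract scheduling \citep{contract} and binary search \citep{dinitz}, where a single number is random. \citet{brustle} make auctions robust to errors in the prior in a black-box way. Multistage problems are stable under the adapted Wasserstein distance \citep{pflug,backhoff}, but not in general under the ordinary one. \citet{bounding} and \citet{acciaio} compare the two distances for regular laws and a fixed number of stages, the former by adding noise. We need bounds that are uniform in the horizon, together with a guarantee on every input.

\paragraph{Techniques.}
Our repair rule builds on the online tampering algorithm of \citet{etesami}, which steers a random sequence into a set of non-negligible probability by tracking conditional probabilities (see also \citealp{beigi}). There, the sequence follows the reference law. We must also handle sequences from an unknown nearby law, in a general metric. The noise we add is the exponential mechanism \citep{mcsherry}. The use of noise to turn transport bounds into entropy bounds appears in \citet{polyanskiy}, and our memory condition is a contraction assumption in the style of \citet{marton}. The inf-convolutions below are standard in Wasserstein duality \citep{murthy}. The threshold distribution of Section \ref{sec:NA}, and the argument for its optimality, come from randomized ski-rental \citep{karlin,purohit,wei}.

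\section{Smooth Algorithm for Order-Invariant Predictions}\label{sec:OI}

In this section there are $k$ types, and the algorithm does not know in advance when the input ends. Let $h(x)\in\N^k$ be the histogram of $x$, and let $\dist(x,y)=\|h(x)-h(y)\|_1/n$. A prediction $\Y$ is \emph{order-invariant} if the membership of a distribution in $\Y$ depends only on the law of the histogram. Examples are the number of requests, their frequencies, the optimal value or dual prices of a packing problem, and probability distributions for any of these. The predicted statistic need not be continuous.

\subsection{Brittleness of consistent algorithms}

A factor of order $k/\rho$ is already needed in a classical problem. In online multidimensional knapsack with unit values, each request consumes resources and is accepted or rejected on arrival. We take the loss $(\OPT-\ALG)/n$ and the prediction that \emph{all the requests fit}. The greedy algorithm has consistency $0$.

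\begin{proposition}\label{prop:knapsack}
Let $k$ be even and $\rho\in(0,\frac18]$ be rational. For infinitely many $n$, there are $k$ types of knapsack requests such that any algorithm with $\B(x)\le\rho+\sigma\eta(x)$ for all $x$ has $\sigma\ge \frac{k}{32\rho}-1$.
\end{proposition}

\begin{proof}
Choose $n$ so that $m=n/k$ and $e=4\rho n/k$ are integers. There are $k/2$ resources of capacity $1$. A large request for resource $i$ uses $1/m$ of it, and a small one uses $2e/(mn)$. Present $m$ large requests for each resource, and let $W_i$ be the number rejected for resource $i$. This input has no error, so $\sum_i\E[W_i]\le\rho n$, and $\E[W_i]\le e/2$ for some $i$.

Continue with $n/2$ small requests for that resource. At most $nW_i/(2e)$ of them fit, hence $\E[\ALG]\le 3n/4$. Removing $e$ large requests makes everything fit, so $\OPT\ge n-e$ and the error is at most $e/n$. Therefore $\frac14-\frac en\le\rho+\sigma\frac en$, which gives the claim.
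\end{proof}

A more careful construction yields the exact leading constant.

\begin{theorem}\label{thm:OI-lower}
Let $k\ge16$, $L=\lceil\sqrt k\rceil$, and $0<\rho\le r\le\frac14$ with $\rho$ rational. For infinitely many $n$, there are a Lipschitz problem with $k$ types, an order-invariant prediction, and an algorithm with consistency $0$ and robustness at most $r$, such that any algorithm with $\B(x)\le\rho+\sigma\eta(x)$ for all $x$ has
\[
\sigma\ge (k-3L)\Big(1-\frac1L\Big)\frac{r-2\rho}{\rho}\;.
\]
\end{theorem}

\begin{proof}
There are $k'=k-3L$ ordinary types and three groups of $L$ marker types. Assign to each pair $(i,j)\in[k']\times\{0,\dots,L-1\}$ its own triple of markers, one from each group. Choose $n$ so that $n/(4k')$ and $\Delta=\rho n/(k'(L-1))$ are integers.

The input $x^{i,j}$ starts with a fixed prefix containing $n/(4k')$ requests of each ordinary type. It ends with $n/4$ copies of each of the three markers of $(i,j)$. Let $h^{i,j}$ be its histogram with $j\Delta$ requests of type $i$ removed. The prediction is that the histogram belongs to the set $S$ of all $h^{i,j}$. Thus $\eta(x^{i,j})\le j\Delta/n$.

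The algorithm keeps or discards each request. Let $g\in\N\cup\{\infty\}$ be the least number of requests that must be added to the kept ones to obtain a histogram in $S$. The loss is the number of discarded requests divided by $n$, plus $\min(r,g/n)$. The problem is Lipschitz, since hidden requests can be discarded and removing a kept request increases $g$ by at most $1$. Keeping everything has consistency $0$ and robustness at most $r$.

Let $W_i$ be the number of requests of type $i$ that $\B$ discards in the prefix, and let $W=\sum_iW_i$. On $x^{i,j}$, discarding all copies of a marker costs $\frac14\ge r$. If no marker is entirely discarded, the only element of $S$ that can be reached is $h^{i,j}$. Hence the loss is at least $W/n+\min(r,W/n)$ when $j=0$, and at least $r$ whenever $W_i<j\Delta$. The second fact gives
\[
\Pr(W_i\ge j\Delta)\ge 1-\frac\rho r-\frac{\sigma j\Delta}{rn}\;.
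\]
Let $W'=\sum_i\min(W_i,(L-1)\Delta)$, so that $W'\le\rho n\le rn$. The first fact gives
\[
\rho\ge\frac{2\E[W']}{n}\ge\frac{2\Delta}{n}\sum_{i=1}^{k'}\sum_{j=1}^{L-1}\Pr(W_i\ge j\Delta)
\ge 2\rho\Big(1-\frac\rho r-\frac{\sigma L\Delta}{2rn}\Big)\;.
\]
Rearranging yields $\sigma\ge(r-2\rho)n/(L\Delta)$, which is the stated bound.
\end{proof}

\subsection{Smoothness via random omission}

The \emph{profile} of $\A$ is $\bar\A(h)=\max\{\A(x):h(x)=h\}$, defined for the histograms of total size at most $n$. Let $\AOI$ draw $\tau$ uniformly from $\{0,\dots,\lfloor\rho n/k\rfloor\}$, hide the first $\tau$ requests of each type, and pass the others to $\A$.

\begin{theorem}\label{thm:OI-upper}
Let $\A$ be an algorithm with robustness $r$ for a Lipschitz problem with $k$ types, and let $\rho>0$. For every input $x$, we have $\AOI(x)\le r+\rho/2$ and
\[
\AOI(x)\le\rho+\min_h\left\{\bar\A(h)+\Big(1+\frac{kr}{\rho}\Big)\frac{\|h(x)-h\|_1}{n}\right\}\;.
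\]
In particular, for every order-invariant prediction, $\AOI$ is a $\rho$-smoothing of $\A$ with factor $1+kr/\rho$.
\end{theorem}

The factor matches Theorem \ref{thm:OI-lower} as $k\to\infty$ and $\rho/r\to0$. The theorem says that any achievable profile can be replaced by its lower Lipschitz envelope at a price $\rho$. Taking $h=h(x)$ shows that no value of the profile increases by more than $\rho$, so neither does its average under any model of prediction noise. For $k=1$, hiding $\tau$ requests delays every threshold of $\A$ by $\tau$. This is an additive form of the random inflation of the prediction used by \citet{tradeoffs}.

\begin{proof}
Let $x'$ be the sequence passed to $\A$. At most $k\tau$ requests are hidden, so the expected loss given $\tau$ is at most $r+k\tau/n$. Since $\E[k\tau/n]\le\rho/2$, the robustness bound follows.

Fix $h$ and let $e=\|h(x)-h\|_1$. If $\tau\ge e$, then $h(x')\le h$ in every coordinate. Appending at most $e+k\tau$ requests to $x'$ then gives an input with histogram $h$, so the expected loss given $\tau$ is at most $\bar\A(h)+(e+2k\tau)/n$. The appended requests are used only in the analysis, which is why the algorithm does not need to know $h$. As $\Pr(\tau<e)\le ek/(\rho n)$, we obtain
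\[
\AOI(x)\le\bar\A(h)+\frac en+\rho+\frac{rke}{\rho n}\;.
\]
Finally, let $\Y$ be order-invariant and $\mu\in\Y$. Reordering each input in the worst way gives another element of $\Y$, hence $\E_{y\sim\mu}[\bar\A(h(y))]\le c$. It remains to apply the last display with $h=h(y)$ under a coupling of $x$ and $y$.
\end{proof}

\section{Smooth Algorithm for Sequential Forecasts}\label{sec:SF}

From now on, inputs have exactly $n$ requests, edits are substitutions, and the distance between inputs is $d_n(x,y)=\frac1n\sum_t d(x_t,y_t)$. We write $W$ for the Wasserstein distance between distributions on $\X$, and for the induced Hausdorff distance between sets of distributions.

A \emph{forecast} gives, for each $t$ and each history $y_{<t}\in\X^{t-1}$, a nonempty closed set $\Pc_t(y_{<t})$ of distributions on $\X$. The prediction $\Y$ consists of the laws under which the conditional law of $y_t$ given $y_{<t}$ always lies in $\Pc_t(y_{<t})$. The forecast has \emph{memory} $\gamma\in[0,1)$ if
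\begin{equation}\label{eq:memory}
\forall y,z\in\X^n:\qquad \frac1n\sum_{t=1}^n W\big(\Pc_t(y_{<t}),\Pc_t(z_{<t})\big)\le\gamma\, d_n(y,z)\;.
\end{equation}
Memory $0$ includes product distributions, a predicted range or mean for each request, and predicted requests that are each correct with conditional probability at least $Q$. Contractive autoregressive models have memory less than $1$.

\paragraph{Local entropy.}
A set is $\delta$-separated if its points are at pairwise distances at least $\delta$. For $\delta\in(0,1]$, define
\begin{equation}\label{eq:kappa}
\kappa(\delta)=\max\left\{\frac1s\ln\frac{|Y|\,s}{\delta}\;:\;Y\subseteq\X\text{ is $\delta$-separated},\ |Y|\ge2,\ s=\operatorname{diam}Y\right\}.
\end{equation}
Informally, this is the amount of information that can be written into the input per unit of error, in a form that survives edits of size $\delta$. For $k$ types, $\kappa(\delta)=\ln(k/\delta)$. For a grid of mesh at most $\delta$ in $[0,1]^D$ with the sup norm, $\kappa(\delta)=\Theta(D/\delta)$. Indeed, $|Y|\le(1+s/\delta)^D$ gives $\kappa(\delta)\le(D+1)/\delta$, and the vertices of a cube with side in $[\delta,2\delta]$ give $\kappa(\delta)\ge D\ln 2/(2\delta)$.

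\subsection{Brittleness of robust algorithms}

Our lower bounds use the \emph{copying problem} with target $G\subseteq\X^n$ and penalty $r$. The algorithm answers each request $x_t$ with a point $z_t\in\X$, and its loss is
\[
d_n(x,z)+r\,\mathbf 1_{z\notin G}\;.
\]
This problem is Lipschitz by the triangle inequality. The \emph{identity} algorithm, which answers $z=x$, has robustness at most $r$.

\begin{theorem}\label{thm:SF-lower}
Let $\X$ be any request space, $\delta\in(0,1]$ and $r\in(0,\frac12]$. For arbitrarily large $n$, there are a copying problem and a predicted product distribution $\mu$ for which the identity has consistency $o(1)$ and robustness $r$, and a law $\nu$ with $\eta(\nu)\le2\delta^2/\kappa(\delta)$, such that every algorithm $\B$ with robustness at most $r+\rho$ satisfies
\[
\E_{x\sim\nu}[\B(x)]\ge r\Big(1-2^{17}\frac\rho\delta-o(1)\Big)\;.
\]
In particular, if $\delta=2^{18}\rho$ and $\rho\le r/4$, then for large $n$ every $\rho$-smoothing of the identity has factor
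\[
\sigma\ge\frac{r\,\kappa(\delta)}{10\,\delta^2}\;.
\]
\end{theorem}

Adding a constant $c$ to the loss gives the same bound with $r-c$ in place of $r$. The idea of the proof is as follows. The input starts with a list of random words, followed by coin flips whose block majorities spell one more word. The output is penalized if this last word resembles one in the list. The adversary, who knows the coin flips, writes it over a random word of the list. This is cheap, and it leaves the law of the list unchanged. An online algorithm must then either alter many words blindly or reverse many majorities, and a robust algorithm can afford neither.

We first need a way of writing bits in $\X$. Distances between strings are sums of distances between coordinates.

\begin{lemma}\label{lem:cell}
Let $Y$, with diameter $s$, attain the maximum in \eqref{eq:kappa}. There are positive integers $l\le1/\delta$ and $q\ge\kappa(\delta)s/3$, a product distribution $\lambda$ on $\X^l$, and $2^q$ strings in its support, called codewords, such that:
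\begin{itemize}
\item the codewords are equally likely, and their total probability is at least $\frac13$;
\item any two codewords are at distance at most $2s$;
\item any two distinct strings in the support of $\lambda$ are at distance at least $\delta l$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q=\lfloor\log_2\max(|Y|,s/\delta)\rfloor$. Then $q\ge1$ and $q\ge\frac14\log_2(|Y|s/\delta)\ge\kappa(\delta)s/3$. If $|Y|\ge s/\delta$, take $l=1$ and let $\lambda$ be uniform on $2^q$ points of $Y$, all of them codewords.

Otherwise, take $l=2^q\le s/\delta$ and two points $u,v$ at distance $s$. Under $\lambda$, each coordinate equals $v$ with probability $1/l$, and $u$ otherwise. The codewords are the strings with exactly one $v$. Their total probability is $(1-1/l)^{l-1}\ge\frac13$, and distinct strings are at distance at least $s\ge\delta l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:SF-lower}]
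\textbf{The prediction.} Let $b$ be an odd integer in $[\delta^{-2},3\delta^{-2}]$ and let $J=\lfloor qb/l\rfloor$. Since $qb\ge l$, we have $qb/2\le Jl\le qb$. For an integer $m\to\infty$, set $K=qm$ and $n=4Kb$. Fix $v_+,v_-\in\X$ at distance $1$. Under $\mu$, the input has three independent parts.
\begin{enumerate}
\item There are first $J$ \emph{words}, each made of $m$ independent \emph{cells} drawn from $\lambda$. Their total length $Jlm$ lies in $[n/8,n/4]$.
\item Then come $K$ \emph{blocks} of $b$ independent requests, uniform on $\{v_+,v_-\}$.
\item The remaining requests, at least $n/2$ of them, all equal $v_+$.
\end{enumerate}

\noindent\textbf{The target.} Label the codewords bijectively by $\{-1,1\}^q$, and label every other cell by the zero vector. For $z$ in the support of $\mu$, let $u_j(z)\in\{-1,0,1\}^K$ be the concatenation of the labels in word $j$, and let $\maj(z)\in\{-1,1\}^K$ be the vector of block majorities. Define
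\[
G=\{z\in\operatorname{supp}\mu:\ \langle u_j(z),\maj(z)\rangle<K/8\ \text{ for all } j\}\;.
\]
Under $\mu$, the vector of majorities is uniform and independent of the words. By Hoeffding's inequality, the identity has consistency at most $rJe^{-K/128}=o(1)$.

\medskip\noindent\textbf{The true law.} Draw $y\sim\mu$ and an independent uniform index $I\in[J]$. In word $I$, replace every cell that is a codeword by the codeword labeled with the corresponding $q$ entries of $\maj(y)$. Let $x$ be the result and $\nu$ its law. Then
\[
\eta(\nu)\le\frac{2sm}{n}=\frac{s}{2qb}\le\frac{2\delta^2}{\kappa(\delta)}\;.
\]
Given $I$, the first part of $x$ has the same law as the first part of $y$, because uniform codewords were replaced by independent uniform codewords. Hence $I$ is independent of the first part of $x$ together with the answers that $\B$ gives to it.

Call a block \emph{weak} if its majority can be reversed by changing at most $\sqrt b/256$ requests. Each value of a binomial variable with parameters $(b,\frac12)$ has probability at most $1/\sqrt b$, so a block is weak with probability at most $\frac1{128}$. By the law of large numbers, with probability $1-o(1)$,
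\begin{equation}\label{eq:typical}
\langle u_I(x),\maj(x)\rangle\ge K/4\quad\text{and at most $K/64$ blocks are weak.}
\end{equation}

\noindent\textbf{The budget.} Let $z$ be the answers of $\B$, and let $T_1$ and $T_2$ be the sums of $d(x_t,z_t)$ over the first and second parts. Replace the third part of $x$ by requests $v_-$. This does not change $T_1$ or $T_2$. On the new input, either $z\notin G$ or the third part contributes at least $\frac12\ge r$ to the loss. The loss is therefore at least $r+(T_1+T_2)/n$, and robustness gives
\begin{equation}\label{eq:budget}
\E[T_1+T_2]\le\rho n\;.
\end{equation}

\noindent\textbf{Avoiding the penalty.} Return to $x\sim\nu$, and suppose that \eqref{eq:typical} holds and $z\in G$. The inner product for word $I$ has dropped by more than $K/8$. A changed cell moves it by at most $2q$, and a reversed majority by at most $2$. So at least $m/32$ cells of word $I$ were changed, or at least $K/32$ majorities were reversed.

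Call a word \emph{altered} if the answers to its cells are in the support of $\lambda$ and at least $m/32$ cells were changed. Each altered word contributes at least $\delta lm/32$ to $T_1$. By the independence of $I$, word $I$ is altered with probability at most
\[
\frac{32\,\E[T_1]}{\delta lmJ}\le\frac{256\,\E[T_1]}{\delta n}\;.
\]
In the other case, at least $K/64$ of the reversed blocks are not weak, so
\[
T_2\ge\frac K{64}\cdot\frac{\sqrt b}{256}=\frac{n}{2^{16}\sqrt b}\ge\frac{\delta n}{2^{17}}\;.
\]
Markov's inequality and \eqref{eq:budget} give $\Pr(z\in G)\le2^{17}\rho/\delta+o(1)$, which proves the first claim. For the second, a $\rho$-smoothing with factor $\sigma$ satisfies $r/2-o(1)\le\rho+2\sigma\delta^2/\kappa(\delta)$, and $\rho\le r/4$.
\end{proof}

\subsection{Smoothness via perturbation and repair}

We now show that no problem is harder than the one above.

\begin{theorem}\label{thm:SF-upper}
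Consider a Lipschitz problem, a forecast with memory $\gamma$, and an algorithm $\A$ with consistency $c$ and robustness $r\le1$. Let $\rho\in(0,1]$, $\delta=(1-\gamma)\rho/50$ and $n\ge\delta^{-3}$. Algorithm \ref{algo:SF} has robustness at most $r+\rho$, and for every law $\nu$ on $\X^n$,
\[
\E_{x\sim\nu}[\ASF(x)]\le c+\rho+(r-c)\,\frac{\kappa(\delta)}{\delta^2}\,\eta(\nu)\;.
\]
If the forecast is a single distribution and losses are bounded, these guarantees can be obtained with $\operatorname{poly}(n,|\X|,1/\delta)$ sampled continuations of the input and evaluations of the loss of $\A$ on them.
\end{theorem}

No regularity of $\A$ is assumed. The algorithm first perturbs each request, which limits the information that an error can carry about the future. It then repairs the perturbed sequence online into an input on which $\A$ performs well. If the edit becomes too expensive, it stops editing.

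The perturbation uses a maximal $\delta$-separated set $V\subseteq\X$. Writing $\kappa=\kappa(\delta)$, let $\noise_u$ be the distribution on $V$ with $\noise_u(v)\propto e^{-8\kappa d(u,v)}$. Any upper bound on $\kappa(\delta)$ can replace it throughout. The repair uses functions defined by backward induction:
\[
p_n(z)=\big(c+\delta-\A(z)\big)_+\;,\qquad
p_{t-1}(z_{<t})=\min_{\pi\in\Pc_t(z_{<t})}\E_{u\sim\pi}\big[p_t(z_{<t},u)\big]\;,\qquad
\Phi_t=\frac{\delta^2n}{p_t}\in(0,\infty]\;.
\]

\begin{algorithm}[h]
\caption{$\ASF$}\label{algo:SF}
\For{$t=1,\dots,n$}{
draw $w_t\sim\noise_{x_t}$\;
choose $z_t\in\X$ minimizing $\Phi_t(z_{<t},z_t)+d(w_t,z_t)$, up to an additive $\delta/2$\;
\lIf{$\frac1n\sum_{i\le t}d(x_i,z_i)\le\frac45\rho$}{pass $z_t$ to $\A$}
\lElse{pass $x_t$ to $\A$}
}
\end{algorithm}

We analyze the perturbation in Lemma \ref{lem:noise} and the repair in Lemma \ref{lem:repair}, and then combine them.

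\begin{lemma}[Perturbation]\label{lem:noise}
For all $u,u'\in\X$, we have $\E_{v\sim\noise_u}[d(u,v)]\le6\delta$ and $\KL(\noise_u\|\noise_{u'})\le16\kappa\,d(u,u')$.
\end{lemma}

\begin{proof}
Replacing $u$ by $u'$ changes each weight, and the normalizing constant, by a factor at most $e^{8\kappa d(u,u')}$. This gives the second claim.

By maximality, some $v_1\in V$ is within $\delta$ of $u$. Order $V$ so that $s_j=d(v_1,v_j)$ is non-decreasing. For $j\ge2$, the set $\{v_1,\dots,v_j\}$ has diameter in $[s_j,2s_j]$, so \eqref{eq:kappa} gives $js_j/\delta\le e^{2\kappa s_j}$. If $s_j\ge4\delta$, then $d(u,v_j)-d(u,v_1)\ge s_j/2$, hence
\[
\noise_u(v_j)\le e^{-4\kappa s_j}\le\Big(\frac{\delta}{js_j}\Big)^2\;.
\]
The expected distance is therefore at most $\delta+4\delta+\sum_{j\ge2}\delta/(4j^2)\le6\delta$.
\end{proof}

In the next lemma, each $z_t$ is an approximate minimizer as in Algorithm \ref{algo:SF}, chosen as a deterministic function of $w_{\le t}$.

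\begin{lemma}[Repair]\label{lem:repair}
For every sequence $w$, we have $\A(z)\le c+\delta$. Moreover, if $y\sim\mu\in\Y$ and the $w_t\sim\noise_{y_t}$ are independent given $y$, then
\[
\forall s\ge0:\qquad\Pr\big((1-\gamma)\,d_n(w,z)>14\delta+s\big)\le e^{-ns^2/2}\;.
\]
\end{lemma}

\begin{proof}
The minimizers in the definition of the $p_t$ form a law $\mu'\in\Y$, and $p_0=\E_{\mu'}[p_n]\ge\delta$. Thus $\Phi_0\le\delta n$. Also, $p_t\le2$ gives $\Phi_t\ge\delta^2n/2\ge1/(2\delta)$ everywhere. Write $\phi_t=\Phi_t(z_{\le t})$ and
\[
f_t(v)=\min_{u\in\X}\big\{\Phi_t(z_{<t},u)+d(v,u)\big\}\;.
\]
Some $u$ satisfies $p_t(z_{<t},u)\ge p_{t-1}(z_{<t})$, so $f_t\le\phi_{t-1}+1$. By the choice of $z_t$,
\begin{equation}\label{eq:step}
\phi_t+d(w_t,z_t)\le f_t(w_t)+\delta/2\;.
\end{equation}
By induction, $\phi_t$ and $f_t$ are at most $3n$. In particular $p_n(z)>0$, which is the first claim.

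\medskip\noindent\textbf{One step.} We show that
\begin{equation}\label{eq:drift}
\forall\pi\in\Pc_t(z_{<t}):\qquad\E_\pi[f_t]\le\phi_{t-1}+\delta/2\;.
\end{equation}
Since $f_t(v)\le\Phi_t(z_{<t},v)$, the harmonic mean $H=1/\E_\pi[1/f_t]$ satisfies
\[
H\le\frac{\delta^2n}{\E_{u\sim\pi}[p_t(z_{<t},u)]}\le\phi_{t-1}\;.
\]
The function $f_t$ is $1$-Lipschitz, so its values lie in $[a,a+1]$, where $a=\min f_t\ge1/(2\delta)$. The inequality $(f_t-a)(a+1-f_t)\ge0$ can be written $f_t\le2a+1-a(a+1)/f_t$. Taking expectations,
\[
\E_\pi[f_t]-H\le2a+1-H-\frac{a(a+1)}H\le\big(\sqrt{a+1}-\sqrt a\big)^2\le\frac1{4a}\le\frac\delta2\;,
\]
which proves \eqref{eq:drift}.

\medskip\noindent\textbf{Summation.} Let $\xi_t=f_t(w_t)-\phi_{t-1}+\gamma\, d(y_t,w_t)$ and $e_t=W(\Pc_t(y_{<t}),\Pc_t(z_{<t}))$. Condition on $y_{<t}$ and $w_{<t}$. Then $\xi_t$ lies in a fixed interval of length $2$, and the law of $y_t$ is within $e_t$ of an element of $\Pc_t(z_{<t})$. Since $f_t$ is $1$-Lipschitz, \eqref{eq:drift} and Lemma \ref{lem:noise} bound the conditional mean of $\xi_t$ by $\delta/2+e_t+12\delta$.

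Let $M$ be the sum of the differences between the $\xi_t$ and their conditional means. Summing \eqref{eq:step} over $t$ gives
\[
d_n(w,z)+\gamma\, d_n(y,w)\le\frac{3\delta}2+\frac1n\sum_t\xi_t\le14\delta+\frac1n\sum_te_t+\frac Mn\;.
\]
By \eqref{eq:memory}, $\frac1n\sum_te_t\le\gamma\, d_n(y,w)+\gamma\, d_n(w,z)$. Hence $(1-\gamma)d_n(w,z)\le14\delta+M/n$, and the Azuma--Hoeffding inequality gives $\Pr(M>ns)\le e^{-ns^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:SF-upper}]
\textbf{Robustness.} The sequence passed to $\A$ is always within $\frac45\rho$ of $x$, and it does not depend on the internal randomness of $\A$. Given $x$ and $w$, the expected loss is therefore at most $r+\frac45\rho$.

\medskip\noindent\textbf{Consistency and smoothness.} If $d_n(x,z)\le\frac45\rho$, the passed sequence is $z$, and the expected loss is at most $c+\delta+\frac45\rho$ by Lemma \ref{lem:repair}. Thus
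\begin{equation}\label{eq:main}
\E[\ASF(x)]\le c+\delta+\tfrac45\rho+(r-c)\Pr\big(d_n(x,z)>\tfrac45\rho\big)\;.
\end{equation}
Fix $\mu\in\Y$ and a coupling of $x\sim\nu$ with $y\sim\mu$, and let $\eta=\E[d_n(x,y)]$. Let $\tilde\nu$ and $\tilde\mu$ be the laws of the perturbed versions of $x$ and $y$. By the joint convexity of the relative entropy and Lemma \ref{lem:noise},
\[
\KL(\tilde\nu\|\tilde\mu)\le\E\Big[\sum_t\KL(\noise_{x_t}\|\noise_{y_t})\Big]\le16\kappa n\eta\;.
\]
The quantity $Z=\big((1-\gamma)d_n(w,z)-14\delta\big)_+$ is a function of $w$ alone. By Lemma \ref{lem:repair},
\[
\E_{\tilde\mu}\big[e^{nZ^2/4}\big]\le1+\int_0^\infty e^ve^{-2v}\,\mathrm dv=2\;.
\]
The Donsker--Varadhan inequality $\E_{\tilde\nu}[F]\le\KL(\tilde\nu\|\tilde\mu)+\ln\E_{\tilde\mu}[e^F]$, applied to $F=nZ^2/4$, gives
\[
\E_{\tilde\nu}[Z^2]\le64\kappa\eta+\frac3n\;.
\]
If $d_n(x,z)>\frac45\rho$, then $(1-\gamma)d_n(w,z)+d_n(x,w)>40\delta$, so $Z>16\delta$ or $d_n(x,w)>10\delta$. Given $x$, the variable $d_n(x,w)$ has mean at most $6\delta$ and variance at most $1/(4n)$. The inequalities of Markov and Chebyshev, together with $n\ge\delta^{-3}$, yield
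\[
\Pr\big(d_n(x,z)>\tfrac45\rho\big)\le\frac{64\kappa\eta+3/n}{256\,\delta^2}+\frac1{64n\delta^2}\le\frac{\kappa\eta}{\delta^2}+\delta\;.
\]
Substituting into \eqref{eq:main} and taking the infimum over $\mu$ and the coupling proves the bound, with $2\delta+\frac45\rho\le\rho-\delta$ in place of $\rho$.

\medskip\noindent\textbf{Implementation.} For a single distribution, $p_t$ is the expectation of $p_n$ over a random continuation, and $p_n(z)$ is a $1$-Lipschitz function of $\A(z)$. Sample continuations, and average independent runs of $\A$ on each of them. By Hoeffding's inequality, polynomially many samples give all the $n|\X|$ values $p_t(z_{<t},u)$ within $\delta^3/(64n)$, except with probability $\delta$.

The map $p\mapsto\min(\delta^2n/p,\,4n)$ is $(16n/\delta^2)$-Lipschitz, so we obtain $\min(\Phi_t,4n)$ within $\delta/4$. Since $f_t\le3n$, minimizing with these estimates gives a valid choice of $z_t$. Now fix the sampling randomness and replace every invalid choice by an exact minimizer. The analysis above applies to this rule, and the implemented rule differs from it with probability at most $\delta$. This adds at most $\delta$ to \eqref{eq:main} and does not affect robustness.
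\end{proof}

The assumption on the memory cannot simply be dropped. For Markov chains, the boundary is the following.

\begin{corollary}\label{cor:markov}
Let the prediction be a stationary Markov chain on $k$ types, all of positive probability. If the chain is irreducible and aperiodic, then for every $\rho\in(0,1]$ there is a $\sigma$ such that, for all large $n$, every algorithm with $r\le1$ for every Lipschitz problem has a $\rho$-smoothing with factor $\sigma$. Otherwise, this fails for all sufficiently small $\rho$.
\end{corollary}

\begin{proof}
Suppose that the transition kernel $P$ is irreducible and aperiodic. We change the metric, as is done in path coupling \citep{bordewich}. Let $d^{0}=0$ and $d^{j+1}(u,v)=\mathbf 1_{u\ne v}+W_{d^j}(P_u,P_v)$. These pseudometrics increase with $j$. By induction, they are bounded by the expected meeting time of two independent copies of the chain, which is finite. Their limit $d^*$ is a metric of some diameter $T\ge1$, and for $u\ne v$,
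\[
W_{d^*}(P_u,P_v)=d^*(u,v)-1\le(1-1/T)\,d^*(u,v)\;.
\]
For the metric $d^*/T$, the forecast has memory $1-1/T$, the loss divided by $T$ is Lipschitz, and the error is no larger than before. Theorem \ref{thm:SF-upper} applies with $\rho/T$.

Otherwise, the states split into at least two classes that the chain permutes deterministically. Two trajectories that start in different classes then differ at every step. Consider the copying problem with $r=\frac12$ whose target is the set of possible trajectories, so that the identity has consistency $0$. Overwrite the first request by a fixed type, which is an error of at most $1/n$. The first answer of any algorithm is independent of the true initial class, so it is in a different class with a probability bounded away from $0$. In that case the loss is at least $\min(\frac12,1-\frac1n)$.
\end{proof}

\section{Exact Tradeoff for Non-Anticipating Errors}\label{sec:NA}

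The error in Theorem \ref{thm:SF-lower} depends on requests that have not yet arrived. We now remove this possibility. Let the sets $\Pc_t$ be independent of the history, and measure the error one step at a time:
\[
\vec\eta(\nu)=\frac1n\sum_{t=1}^n\E_{x\sim\nu}\Big[\min_{\pi\in\Pc_t}W\big(\nu(\cdot\mid x_{<t}),\pi\big)\Big]\;,
\]
where $\nu(\cdot\mid x_{<t})$ is the conditional law of $x_t$. This equals $\eta(\nu)$ for a point prediction of the whole sequence, and also when the predicted and true laws are both products.

\begin{theorem}\label{thm:NA}
Let $\A$ have consistency $c$ and robustness $r>0$ for a Lipschitz problem, and let $\sigma>1$. There is an algorithm $\ANA$ such that, for all $\nu$ and all $x$,
\[
\E_{\nu}[\ANA]\le c+\sigma\,\vec\eta(\nu)\qquad\text{and}\qquad\ANA(x)\le r\,\sigma\ln\frac{\sigma}{\sigma-1}\;.
\]
For every $\sigma>1$, the constant $\sigma\ln\frac\sigma{\sigma-1}$ is optimal, already for a point prediction with two types.
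\end{theorem}

For large $\sigma$, the robustness increases by $\rho\approx r/(2\sigma)$. We thus recover the rate $1/\rho$, with no dependence on the request space. The proof reduces the decision to stop editing to a ski-rental problem, in which editing is renting and stopping is buying at the price $r$.

\begin{proof}
Let $T=r\ln\frac\sigma{\sigma-1}$.

\medskip\noindent\textbf{Upper bound.} Define $g_n=\A$ and $g_{t-1}(z_{<t})=\max_{\pi\in\Pc_t}\E_{u\sim\pi}[g_t(z_{<t},u)]$, so that $g_0=c$. Let
\[
f_t(v)=\min_{u\in\X}\Big\{g_t(z_{<t},u)+\frac\sigma n\,d(v,u)\Big\}\;,
\]
and let $z_t$ attain the minimum for $v=x_t$. The function $f_t$ is $(\sigma/n)$-Lipschitz, and $\E_\pi[f_t]\le g_{t-1}(z_{<t})$ for all $\pi\in\Pc_t$. By telescoping,
\begin{equation}\label{eq:NA}
\E\big[\A(z)+\sigma\, d_n(x,z)\big]=c+\sum_t\E\big[f_t(x_t)-g_{t-1}(z_{<t})\big]\le c+\sigma\,\vec\eta(\nu)\;.
\end{equation}
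Draw $\tau\in[0,T]$ with distribution function $F(s)=(\sigma-1)(e^{s/r}-1)$. Algorithm $\ANA$ passes $z_t$ to $\A$ if $\frac1n\sum_{i\le t}d(x_i,z_i)\le\tau$, and passes $x_t$ otherwise. With $s=d_n(x,z)$, its expected loss given $\tau$ is at most $\A(z)+s$ if $s\le\tau$, and at most $r+\tau$ in all cases. Hence $\ANA(x)\le\A(z)+\psi(s)$, where
\[
\psi(s)=s\Pr(\tau\ge s)+\E\big[(r+\tau)\mathbf 1_{\tau<s}\big]\;.
\]
On $[0,T]$ we have $\psi'=1-F+rF'=\sigma$, so $\psi(s)=\sigma\min(s,T)$. The first claim follows from \eqref{eq:NA}. The second follows from $\E[r+\tau]=\psi(T)=\sigma T$.

\medskip\noindent\textbf{Lower bound.} Take $r$ small enough that $r+T\le1$. Consider the copying problem on $\X=\{0,1\}$ with prediction $0^n$ and target $\{0^n\}$. The identity has consistency $0$ and robustness $r$. Let $\B$ satisfy $\B(x)\le\sigma\, d_n(x,0^n)$ for all $x$. Let $\theta\in[n]\cup\{\infty\}$ be the first step at which it answers $1$ on the input $1^n$, and set $F_j=\Pr(\theta\le j)$ and $S_j=\frac1n\sum_{i\le j}F_i$. Then $\frac1n\E[\min(\theta-1,j)]=\frac jn-S_j$, and the input $1^j0^{n-j}$ gives
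\[
rF_j+\frac jn-S_j\le\sigma\frac jn\;.
\]
For $u_j=(\sigma-1)(r+\frac jn)+S_j$, this means $u_j-u_{j-1}\le u_j/(rn)$. Therefore $u_j\le(\sigma-1)r(1-\frac1{rn})^{-j}$ for large $n$, and $u_j\le\sigma r+o(1)$ at $j=\lfloor nT\rfloor$. Since $r+j/n\le1$ for this $j$, the loss on $1^n$ is at least $r+\frac1n\min(\theta-1,j)$, including when $\theta=\infty$. We conclude that
\[
\B(1^n)\ge r+\frac jn-S_j=\sigma\Big(r+\frac jn\Big)-u_j\ge\sigma T-o(1)\;.\qedhere
\]
\end{proof}

\begin{thebibliography}{24}

\bibitem[Acciaio et~al.(2025)]{acciaio}
B.~Acciaio, S.~Hou, and G.~Pammer.
Estimating causal distances with non-causal ones.
arXiv:2506.22421, 2025.

\bibitem[Angelopoulos et~al.(2024)]{contract}
S.~Angelopoulos, M.~Bienkowski, C.~D\"urr, and B.~Simon.
Contract scheduling with distributional and multiple advice.
In \emph{IJCAI}, 2024.

\bibitem[Backhoff et~al.(2017)]{backhoff}
J.~Backhoff, M.~Beiglb\"ock, Y.~Lin, and A.~Zalashko.
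Causal transport in discrete time and applications.
\emph{SIAM Journal on Optimization}, 27(4), 2017.

\bibitem[Beigi et~al.(2025)]{beigi}
S.~Beigi, O.~Etesami, M.~Mahmoody, and A.~Najafi.
New algorithmic directions in optimal transport and applications for product spaces.
arXiv:2509.21502, 2025.

\bibitem[Benomar and Perchet(2025)]{tradeoffs}
Z.~Benomar and V.~Perchet.
On tradeoffs in learning-augmented algorithms.
arXiv:2501.12770, 2025.

\bibitem[Benomar et~al.(2025)]{onemax}
Z.~Benomar, L.~Croissant, V.~Perchet, and S.~Angelopoulos.
Pareto-optimality, smoothness, and stochasticity in learning-augmented one-max-search.
arXiv:2502.05720, 2025.

\bibitem[Blanchet and Murthy(2019)]{murthy}
J.~Blanchet and K.~Murthy.
Quantifying distributional model risk via optimal transport.
\emph{Mathematics of Operations Research}, 44(2), 2019.

\bibitem[Blanchet et~al.(2024)]{bounding}
J.~Blanchet, M.~Larsson, J.~Park, and J.~Wiesel.
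Bounding adapted Wasserstein metrics.
arXiv:2407.21492, 2024.

\bibitem[Bordewich et~al.(2006)]{bordewich}
M.~Bordewich, M.~Dyer, and M.~Karpinski.
Stopping times, metrics and approximate counting.
In \emph{ICALP}, 2006.

\bibitem[Brustle et~al.(2020)]{brustle}
J.~Brustle, Y.~Cai, and C.~Daskalakis.
Multi-item mechanisms without item-independence: Learnability via robustness.
In \emph{EC}, 2020.

\bibitem[Dallot et~al.(2026)]{guidance}
J.~Dallot, Y.~Emek, Y.~Gil, M.~Pacut, and S.~Schmid.
Online algorithms with unreliable guidance.
arXiv:2602.20706, 2026.

\bibitem[Dinitz et~al.(2024)]{dinitz}
M.~Dinitz, S.~Im, T.~Lavastida, B.~Moseley, A.~Niaparast, and S.~Vassilvitskii.
Binary search with distributional predictions.
In \emph{NeurIPS}, 2024.

\bibitem[Elenter et~al.(2024)]{elenter}
A.~Elenter, S.~Angelopoulos, C.~D\"urr, and Y.~Lefki.
Overcoming brittleness in Pareto-optimal learning-augmented algorithms.
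In \emph{NeurIPS}, 2024.

\bibitem[Etesami et~al.(2020)]{etesami}
O.~Etesami, S.~Mahloujifar, and M.~Mahmoody.
Computational concentration of measure: Optimal bounds, reductions, and more.
In \emph{SODA}, 2020.

\bibitem[Karlin et~al.(1994)]{karlin}
A.~R. Karlin, M.~S. Manasse, L.~A. McGeoch, and S.~Owicki.
Competitive randomized algorithms for nonuniform problems.
\emph{Algorithmica}, 11(6), 1994.

\bibitem[Li et~al.(2026)]{tolerant}
S.~Li, N.~Christianson, and T.~Li.
Near-optimal consistency-robustness bounds for non-clairvoyant scheduling.
arXiv:2610.29037, 2026.

\bibitem[Lykouris and Vassilvitskii(2018)]{lykouris}
T.~Lykouris and S.~Vassilvitskii.
Competitive caching with machine learned advice.
In \emph{ICML}, 2018.

\bibitem[Marton(1996)]{marton}
K.~Marton.
Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration.
\emph{Annals of Probability}, 24(2), 1996.

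\bibitem[McSherry and Talwar(2007)]{mcsherry}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
In \emph{FOCS}, 2007.

\bibitem[Pflug and Pichler(2012)]{pflug}
G.~Ch. Pflug and A.~Pichler.
A distance for multistage stochastic optimization models.
\emph{SIAM Journal on Optimization}, 22(1), 2012.

\bibitem[Polyanskiy and Wu(2016)]{polyanskiy}
Y.~Polyanskiy and Y.~Wu.
Wasserstein continuity of entropy and outer bounds for interference channels.
\emph{IEEE Transactions on Information Theory}, 62(7), 2016.

\bibitem[Purohit et~al.(2018)]{purohit}
M.~Purohit, Z.~Svitkina, and R.~Kumar.
Improving online algorithms via ML predictions.
In \emph{NeurIPS}, 2018.

\bibitem[Sundar et~al.(2026)]{auctions}
M.~Sundar, A.~Sun, S.~Prasad, and D.~Sharma.
Auctions with price predictions.
arXiv:2609.38554, 2026.

\bibitem[Wei and Zhang(2020)]{wei}
A.~Wei and F.~Zhang.
Optimal robustness-consistency trade-offs for learning-augmented online algorithms.
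In \emph{NeurIPS}, 2020.

\end{thebibliography}

\end{document}
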